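\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{prob}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Asymptotically Optimal Makespan on Fully Occupied\\
Cartesian Powers of Paths and Distance-Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every vertex of a graph holds a labeled robot, how many parallel steps
does the hardest rearrangement take? On an $R$-dimensional grid, the Rubik
Table theorem gives a plan with $2R-1$ rounds of line shuffles. In high
dimension this leaves a gap of at least a factor of two to the diameter.

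We close the gap for grids of any fixed side $n$: as $R\to\infty$, the
worst-case makespan is $(1+o(1))(n-1)R$. This holds both when robots rotate
along disjoint cycles and when they swap along matchings. In the second model
it determines the routing number asymptotically.

The diameter is not the answer for all products. For every fixed
distance-regular graph $H$, the worst-case makespan of the Cartesian power
$H^R$ is $(c(H)+o(1))R$, where $c(H)$ is an explicit function of the sphere
sizes of $H$. For the complete graph $K_n$ it equals $2-2/n$. For every fixed
connected $H$, the makespan is at most $2+o(1)$ times the diameter of $H^R$,
and the factor $2$ cannot be lowered.
\end{abstract}

\section{Introduction}
Dense robot fleets and qubit arrays pose the same rearrangement task. Labeled
objects fill a graph, move in parallel, and must reach prescribed vertices
quickly. We write $M(G)$ for the optimal makespan of the hardest instance on
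$G$. The diameter is a lower bound on $M(G)$, and the basic question is how
much more time full occupancy costs.

For grids, Szegedy and Yu \cite{SY} approach this question through Rubik
Tables. Three rounds of column and row shuffles sort a table, and each round
can be simulated by robot motions. Iterating gives $2R-1$ rounds in $R$
dimensions. All directions but one are traversed twice, so even a perfect
simulation of arbitrary shuffles gives a bound of almost twice the diameter
when $R$ is large.

We show that this loss can be avoided on high-dimensional grids, and we
identify the obstruction that remains on other products. At full occupancy
\emph{every vertex must hold some robot at every time}, and that robot must
still be able to reach its goal. For a connected graph $H$ with distance $d$,
this requirement leads to the constant
\begin{equation}\label{e:c}
c(H)=\max_{v}\ \sup_{0<\lambda<1}
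\frac{\log\big(Z_v(1/\lambda)/Z_v(\lambda)\big)}{\log(1/\lambda)},
\qquad Z_v(\lambda)=\sum_{u}\lambda^{d(v,u)} .
\end{equation}
Letting $\lambda\to0$ and $\lambda\to1$ shows that $c(H)$ is at least the
diameter, and at least twice the mean distance from any vertex.

Our upper bounds have three ingredients. First, $O(\sqrt R)$ coordinates
suffice to turn the graph into fat tables of polynomial depth whose cells can
be shuffled in constant time. This lets us treat robots as a fluid. Second,
almost all of the fluid travels through random midpoints. The routes that are
too slow are exponentially rare, but deleting them may leave whole regions
empty, which is not allowed. Third, we fill these gaps with a relay of other
robots. Each serves for a short time and then continues to its own goal. The
inequality that lets these robots arrive on time is the one that defines
$c(H)$.

In robotics, constant-factor makespan guarantees on full grids are due to Yu
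\cite{Yu} and Demaine et al.\ \cite{DFKMS}. Guo and Yu \cite{GY} use Rubik
Tables to obtain makespans $4m_1+8m_2$ and $4m_1+8m_2+8m_3$ on full grids with
sides $m_i$. For random instances at one-third density they obtain asymptotic
optimality ratios of at most $3/2$ and $5/3$ in two and three dimensions.
General graphs are studied in \cite{MY}.

When the moves are swaps, $M(G)$ is the routing number of Alon, Chung and
Graham \cite{ACG}. Their product inequality gives $M(H^R)\le(2R-1)M(H)$. To
our knowledge this has remained the best published leading term for the
families considered here, and it is still the bound used to route qubits on
grids \cite{FGHD}. It gives about $2nR$ for grids of side $n\ge3$, about
$2(n-1)R$ for tori, and about $4R$ for powers of $K_n$ with $n\geq3$. For the
hypercube, Li, Lu and Yang \cite{LLY} proved bounds of $R+1$ and $2R-2$.

Random midpoints come from Valiant and Brebner \cite{VB}. The closest
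precedent for our results is V\"ocking's theorem \cite{Vo} that packets can be
routed on the $R$-cube in $R+o(R)$ steps. His store-and-forward model allows
queues and empty vertices, so the occupancy requirement does not arise. Our
fluid plans resemble Brenier's generalized incompressible flows \cite{Br}, and
the relay is in the spirit of the absorbing method \cite{RRS}.

The main contributions are listed below. In each, the factor graph is fixed,
$R\to\infty$, and the result holds for rotations and for swaps.
\begin{itemize}
\item The grid of side $n\ge2$ satisfies $M(P_n^R)=(n-1+o(1))R$
(Theorem~\ref{t:grid}).
\item Every distance-regular graph $H$ satisfies $M(H^R)=(c(H)+o(1))R$
(Theorem~\ref{t:drg}). This covers all tori of equal sides and all Hamming
graphs.
\item Every connected graph $H$ of diameter $D$ satisfies
$(c(H)-o(1))R\le M(H^R)\le(2D+o(1))R$
(Proposition~\ref{p:lb} and Theorem~\ref{t:any}). Thus bottlenecks in $H$,
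which can make $M(H)$ far larger than $D$, cost at most a factor of two in
high powers.
\end{itemize}

Sec.~\ref{s:prelim} defines the problem, proves the lower bound and states a
general upper bound. Sec.~\ref{s:table} reduces that bound to a fluid problem,
which Sec.~\ref{s:fluid} solves. Sec.~\ref{s:app} applies the bound to the
three classes of graphs, and Sec.~\ref{s:conc} discusses open questions.

\section{Preliminaries}\label{s:prelim}
\subsection{Multi-Robot Motion Planning on Cartesian Powers}
Throughout, $H$ is a fixed connected graph with $h\ge2$ vertices and diameter
$D$. The power $H^R$ has vertex set $V(H)^R$, and an edge changes one
coordinate along an edge of $H$. A \emph{line} is obtained by fixing all but
one coordinate, and a \emph{plane} by fixing all but two. Distinct vertices on
a common line are \emph{aligned}. Constants in $O_H(\cdot)$ depend only on $H$
and on the data of Definition~\ref{d:adm} below. Constants in $O(\cdot)$ may
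depend on all fixed parameters. We always take $R$ large in terms of these
parameters.

\begin{prob}[Full-occupancy rearrangement]
Each vertex of $G$ holds one robot, and the goals form a permutation of the
vertices. In the \emph{rotation model}, a step advances the robots by one edge
along vertex-disjoint cycles of length at least three. In the \emph{swap
model}, a step exchanges the robots across the edges of a matching. Bring all
robots to their goals in the fewest steps.
\end{prob}

All statements about $M(G)$ apply to both models. We use the Rubik Table
theorem \cite{SY}, which is also the classical three-stage switching theorem
\cite{Be}, in the following form. \emph{Every permutation of a finite product
$U\times U'$ is a composition of three permutations, of which the first and
third change only the second coordinate, and the second changes only the
first.} By induction, a permutation of a product of $r$ sets is a composition
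of $2r-1$ permutations that each change one coordinate, in a fixed order.

\begin{lemma}[Swaps from rotations]\label{l:sim}
For $R\ge4$, a swap step on $H^R$ can be simulated by $O_H(1)$ rotation steps.
\end{lemma}
\begin{proof}
Each edge of the matching is constant on coordinates $\{1,2\}$ or on
coordinates $\{3,4\}$. Classify the edges by such a pair and their value on
it. For each class, choose a three-vertex path of $H^2$ through that value.
The products of this path with the edges of the class are disjoint $2\times3$
grids. Every permutation of a $2\times 3$ grid is reachable by rotations
\cite{Yu,DFKMS}. Treat the at most $2h^2$ classes in turn.
\end{proof}

In particular, $M(H^k)=O_H(k)$ for $k\ge4$.

\subsection{An Occupancy Lower Bound}
\begin{proposition}[Lower bound for Cartesian powers]\label{p:lb}
For every fixed connected $H$, we have $M(H^R)\ge(c(H)-o(1))R$.
\end{proposition}
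\begin{proof}
Fix $v$ and $\lambda\in(0,1)$. Let $c_\lambda$ be the quotient in \eqref{e:c},
and put $z=(v,\dots,v)$. Give $u\in V(H)$ probability
$\lambda^{-d(v,u)}/Z_v(1/\lambda)$, and let $\mu>0$ be the mean of $d(v,u)$.
If $c_\lambda\le\mu$, the diameter already gives $M(H^R)\ge c_\lambda R$.
Assume $c_\lambda>\mu$.

At least half of the product measure lies on the set $F$ of vertices whose
distance from $z$ is within $R^{2/3}$ of $\mu R$. Hence
\[
|F|\ge\tfrac12\lambda^{\mu R+R^{2/3}}Z_v(1/\lambda)^R .
\]
The ball of radius $t$ about $z$ has at most $\lambda^{-t}Z_v(\lambda)^R$
vertices. For $t=\lfloor(c_\lambda-\mu)R-2R^{2/3}\rfloor$ this is at most
$|F|$, so we can give every robot of the ball a goal in $F$. The robot that
occupies $z$ at time $t$ started in the ball, and it needs at least
$\mu R-R^{2/3}$ more steps. Thus $M(H^R)\ge(c_\lambda-o(1))R$.
\end{proof}

\subsection{Admissible Graphs}
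The upper bounds use three properties of the single factor $H$. Put
$S(\lambda)=\max_vZ_v(1/\lambda)$.

\begin{definition}[Admissibility]\label{d:adm}
The graph $H$ is \emph{$c$-admissible} if the following hold.
\begin{itemize}
\item[(A1)] The mean distance from any vertex to a uniform random vertex is at
most $c/2$.
\item[(A2)] There is a random sequence of vertices $Y_0,\dots,Y_\tau$, with
rational probabilities, whose consecutive terms are equal or adjacent. Each
pair $(Y_{s-1},Y_s)$ is exchangeable, $Y_0$ and $Y_\tau$ are independent and
uniform, and the expected number of moves is at most $c/2$.
\item[(A3)] There are jointly distributed uniform vertices $X_\lambda$ and
uniformly bounded random numbers $\ell_\lambda$, for $0\le\lambda\le1$. They
satisfy $\ell_0=0$ and
$d(X_\lambda,X_{\lambda'})\le\ell_{\lambda'}-\ell_\lambda$ for
$\lambda\le\lambda'$, the mean $\E\ell_\lambda$ is continuous in $\lambda$,
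and
\begin{equation}\label{e:gibbs}
\E\big[\lambda^{-\ell_\lambda}\mathbf 1\{X_\lambda=z\}\mid X_0=x\big]
\le\frac{\lambda^{-c}}{S(\lambda)}
\qquad\text{for all }x,z\text{ and }0<\lambda\le1 .
\end{equation}
\end{itemize}
\end{definition}

\begin{theorem}[General upper bound]\label{t:main}
If the fixed graph $H$ is $c$-admissible, then $M(H^R)\le(c+o(1))R$.
\end{theorem}

\section{From Fluid Plans to Fat Tables}\label{s:table}
Let $G=H^R$ and $N=h^R$. A \emph{fat table} of depth $K$ consists of $K$ full
copies of $G$, called \emph{layers}. The $K$ positions over a vertex $z$ form
the \emph{cell} $z$. A \emph{stage of length $k$} permutes the robots within
every cell arbitrarily and then runs $k$ steps in every layer. Different
layers may run different steps.

\subsection{Shuffling Cells in Constant Time}
\begin{lemma}[Constant-time shuffles]\label{l:cluster}
Let $q\ge4$ be a power of $h$. The vertices of $H^q$ can be partitioned into
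clusters of size $q$ so that every permutation preserving each cluster takes
$O_H(1)$ steps.
\end{lemma}
\begin{proof}
We use a variant of the Hamming code. Identify $V(H)$ with $\mathbb Z_h$.
Index the coordinates by the elements $a\in\mathbb Z_h^j$, where $q=h^j$, and
let $e_a$ be the unit vectors. Put $s(z)=\sum_a z_aa$. The clusters are the
sets $\{p+e_a:a\in\mathbb Z_h^j\}$ with $s(p)=0$. They form a partition,
because $z=p+e_a$ forces $a=s(z)$.

For distinct $u=p+e_a$ and $w=p+e_{a'}$, let $\gamma(u,w)$ go from $u$ to
$p+e_a+e_{a'}$ and then to $w$, along shortest paths. Let $\gamma(u,u)$ be
trivial. A vertex of $\gamma(u,w)$ agrees with $u$ outside coordinate $a'$, or
with $w$ outside coordinate $a$. In the first case the vertex, the index $a'$
and the value $u_{a'}$ determine $(u,w)$. The second case is symmetric. So
each vertex lies on at most $2hq$ of these paths.

Every permutation of a cluster is a product of two involutions, so it suffices
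to realize disjoint transpositions. A transposition $\{u,u'\}$ has $q$
candidate subgraphs $\gamma(u,w)\cup\gamma(u',w)$, one for each $w$ in its
cluster. Each candidate is connected and has at most $4h$ vertices. Each
vertex lies in at most $2hq$ candidates.

Let every transposition independently choose a candidate and one of $m=50h^2$
time slots. A bad event specifies the choices of two transpositions, with
equal slots and intersecting candidates. It has probability $(qm)^{-2}$ and
shares a variable with fewer than $16h^2q^2m$ other events. Since
$16eh^2/m<1$, the local lemma \cite{AS} gives a choice with no bad event. In
each slot, perform the transpositions inside their disjoint candidates by
$O_H(1)$ swaps. Lemma~\ref{l:sim} handles the rotation model.
\end{proof}

Now consider a power $H^{R'}$. Choose a power $q$ of $h$ with
$\sqrt{R'}\le q<h\sqrt{R'}$, and put
\[
R=R'-44q,\qquad K=q^{44}\ge R^{22}.
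\]
Apply the Rubik Table theorem to $H^R\times H^{44q}$. The outer two
permutations take $O_H(\sqrt{R'})$ steps. For the middle one, partition
$H^{44q}$ into products of $44$ clusters. This divides the graph into fat
tables of depth $K$. A permutation within cells is a composition of $87$
cluster shuffles. Consequently, \emph{a stage of length $k$ can be run in all
tables simultaneously in $k+O_H(1)$ steps}.

It remains to bring the robots of each table to their goal cells, on a
timetable common to all tables. One last cell shuffle then puts them in the
correct layers.

\subsection{Nearly Balanced Moves}
A swap carries no net flow across its edge. The next lemma shows that a small
net flow can nevertheless be realized at constant cost.

\begin{lemma}[Nearly balanced moves]\label{l:slow}
Give each robot of a fat table a target cell equal to or aligned with its own,
with $K$ robots per target cell. Let $n(z,z')$ count the robots going from $z$
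to $z'\ne z$, and put $a=2KR^{-1.6}$. Suppose that at most $K/2$ robots leave
each cell, that $|n(z,z')-n(z',z)|\le a$, and that $n(z,z')\le a$ whenever
$zz'$ is not an edge of $G$. Then $O_H(1)$ stages of length $O_H(1)$ bring all
robots to their targets.
\end{lemma}
\begin{proof}
Let $\Delta$ be the simplex on $V(H)$. The edges of the polytope $\Delta^R$
are the aligned pairs. Its $2$-faces are triangles in lines and squares in
planes. The net flow $f(z,z')=n(z,z')-n(z',z)$ is an integer $1$-cycle. We
first find a small $2$-chain with boundary $f$.

On chains of $\Delta$, let $E$ replace all coefficients of a $0$-chain by
their mean and annihilate higher chains. Let $\kappa$ be the average of the
cone operators from the $h$ vertices, so that
$\partial\kappa+\kappa\partial=I-E$. Put $T_\rho=E+\rho(I-E)$. With the usual
signs for tensor products of chain complexes, define
\[
g^*=\int_0^1\sum_{j=1}^R
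\big(T_\rho^{\otimes(j-1)}\otimes\kappa\otimes T_\rho^{\otimes(R-j)}\big)f\,d\rho .
\]
Since $\partial f=0$, we have
$\partial g^*=\int_0^1\frac{d}{d\rho}T_\rho^{\otimes R}f\,d\rho=f$.

Fix a cell $z$. We bound the sum of the absolute coefficients of $g^*$ over
faces in lines and planes through $z$. For a direction $i$ and an edge $e$ of
$\Delta$, the component $f_{i,e}$ is a function of the other coordinates,
bounded by $a$. The terms with $j=i$ give triangles and contribute $O_H(aR)$
in total.

For $j\ne i$, let $W$ have independent coordinates, where $W_k$ equals $z_k$
with probability $\rho$ and is uniform otherwise. Consider the square
$e\times[u,v]$ in the $(i,j)$-plane through $z$. The contribution of $f_{i,e}$
to its integrand is at most
\[
\beta_j=\big|\E[f_{i,e}(W)\mid W_j=v]-\E[f_{i,e}(W)\mid W_j=u]\big|.
\]
Each value of $W_j$ has probability at least $(1-\rho)/h$. By independence,
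\[
\frac{1-\rho}{2h}\sum_j\beta_j^2
\le\sum_j\operatorname{Var}\E[f_{i,e}(W)\mid W_j]
\le\operatorname{Var}f_{i,e}(W)\le a^2 .
\]
So $\sum_j\beta_j\le a\sqrt{2hR/(1-\rho)}$. Integrating, and summing over
$i,e,u,v$, bounds the total by $O_H(aR^{3/2})=o(K)$.

We next make the chain integral; a similar rounding appears in \cite{CDMW}. As
$\Delta^R$ is contractible, $f=\partial g_0$ for an integer chain $g_0$, and
$g^*-g_0=\partial w$ for a real $3$-chain $w$. Put
$g=g_0+\partial\lfloor w\rfloor$. Then $\partial g=f$, and each coefficient of
$g-g^*$ is $O_H(R)$. The sum at $z$ grows by $O_H(R^3)$ and remains $o(K)$.

View $g$ as a multiset of oriented faces. For each face choose one robot at
each corner, using distinct robots that are already in their target cells.
Move these helpers one corner forward. Their return trips have net flow $-f$.
The outstanding trips of all robots therefore pair up into exchanges between
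aligned cells, which we then perform.

To implement these two phases, give each operation a connected territory. It
is an edge for an exchange across an edge of $G$, and the line or plane of the
operation otherwise. Territories have at most $h^2$ vertices, and each cell
lies in $O_H(K)$ of them. Color them greedily with $O_H(K)$ colors so that
territories of one color are disjoint. A stage of length $O_H(1)$ handles $K$
colors, one per layer.
\end{proof}

\subsection{Rounding a Fluid Plan}
Fix integers $b\le B$. A pair of cells is \emph{short} if the cells are at
distance at most $b$ and agree outside $B$ consecutive coordinates. Take an
edge $e$ of $H$ and a subset $I$ of $B$ consecutive coordinates. The associated
\emph{sweep} exchanges the two ends of $e$ in the first $b$ coordinates of $I$
whose values lie in $e$, or in all of them if there are fewer. There are $O(R)$
sweeps, including the identity, and each cell is in $O(R)$ short pairs.

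A sweep is the antipodal map on each of a family of disjoint cubes of dimension
at most $b$. It takes $b+O_H(1)$ steps. With swaps, flip one coordinate per
step. With rotations, flip two coordinates in two steps by turning squares, and
use Lemma~\ref{l:sim} once for the odd remainders.

A \emph{demand} is a doubly stochastic matrix $\pi$ indexed by cells. For a
table, $K\pi(x,y)$ is the number of robots with start cell $x$ and goal cell
$y$. Put $\delta=R^{-10}$.

\begin{definition}[Fluid plan]\label{d:fluid}
A \emph{fluid plan} for $\pi$ is a nonnegative measure on sequences of cells
$(z_0,\dots,z_T)$, with $T\le R^2$, under which $(z_0,z_T)$ has marginal $\pi$.
At every time, every cell has mass within $\delta$ of $1$. Let $A_t$ be the
marginal of $(z_{t-1},z_t)$. Each round $t$ is of one of two types.
\begin{itemize}
\item In a \emph{fast round}, $A_t$ is supported on short pairs. Each entry
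$A_t(z,z')$ is within $\delta$ of $\sum_{\sigma:\,\sigma z=z'}\nu_t(\sigma)$,
where $\nu_t$ is a probability distribution on sweeps with
$\nu_t(\mathrm{id})\ge1/R$.
\item In a \emph{slow round}, mass moves only between aligned cells, and at
most $1/3$ leaves any cell. For aligned $z,z'$ we require
$|A_t(z,z')-A_t(z',z)|\le R^{-1.6}$, and also $A_t(z,z')\le R^{-1.6}$ if $zz'$
is not an edge of $G$.
\end{itemize}
\end{definition}

\begin{proposition}[Rounding]\label{p:round}
Suppose that the demand of a table of depth $K\ge R^{22}$ has a fluid plan.
Then all robots can be brought to their goal cells using $O_H(1)$ stages of
length $O_H(1)$ per round, and one additional stage of length $b+O_H(1)$ per
fast round.
\end{proposition}
\begin{proof}
\emph{Sampling.} Each robot independently draws a sequence of \emph{nominal}
cells from the plan, conditioned on its start and goal. Consider the number of
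robots with a given nominal cell, or a given nominal move, at a given time. By
Bernstein's inequality, it differs from its mean by more than $\delta K$ with
probability at most $2e^{-\delta^2K/5}\le2e^{-R^2/5}$. There are $e^{O(R)}$
such counts, so we may fix an outcome with no such deviation.

At each time, the nominal cell counts are within $2\delta K$ of $K$. Averaging
along each coordinate in turn gives a flow that equalizes them and carries at
most $2\delta K$ across each aligned pair. By flow integrality, there is an
integer such flow carrying at most $\lceil2\delta K\rceil$. Each cell sends
$O(R\delta K)$ units, so distinct robots of that cell can carry them. Call
these robots \emph{displaced}. This defines \emph{actual} cells with exactly
$K$ robots each. Nobody is displaced at time $0$ or $T$. We show how to pass
between consecutive actual configurations.

\emph{Ladders.} A single robot can traverse a simple path at full speed,
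leaving every other robot within one edge of its position. With swaps this is
immediate. With rotations, take the product of the path with an edge in an
unused direction, and rotate the successive squares of this \emph{ladder} once
each. A robot at an interior vertex of the path steps onto the other rail and
then returns. Every other bystander moves at most once. We reserve the whole
ladder in both models.

\emph{Fast rounds.} Assign
$K_\sigma=\max\{0,\lfloor(\nu_t(\sigma)-R^{-8})K\rfloor\}$ layers to each sweep
$\sigma\ne\mathrm{id}$. The number of robots that have nominal move $(z,z')$
and are displaced at neither end is
\[
K\sum_{\sigma:\,\sigma z=z'}\nu_t(\sigma)\pm O(R^{-9}K).
\]
We can therefore fill all these layers with robots for which the sweep is the
correct actual move. At least $K/R$ layers remain.

Call an unassigned robot \emph{special} if its actual cell changes. Only
$O(R^{-7}K)$ special robots have a given nominal start. Join the actual start,
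nominal start, nominal end and actual end of such a robot by shortest paths.
Extract a simple path, of length at most $b+2D$, and choose a ladder for it.
Each ladder vertex agrees with the nominal start outside $B$ consecutive
coordinates and two further coordinates. Hence each cell meets
$O(R^3\cdot R^{-7}K)$ ladders.

Color the ladders with $O(R^{-4}K)$ colors so that ladders of one color are
disjoint, and give each color one of the remaining layers. A single stage runs
all sweeps and all ladders. Afterwards only bystanders on ladders are out of
place. Each is one edge from its target, and there are $O(R^{-4}K)$ per cell.
Lemma~\ref{l:slow} returns them.

\emph{Slow rounds.} Park the moving robots that are displaced at neither end in
$\lceil2K/5\rceil$ idle layers. The other moving robots number $O(R^{-8}K)$ per
nominal start. Their paths have length at most $3D$, and their ladders involve
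at most four coordinates. Again each cell meets $O(R^{-4}K)$ ladders, and we
run these in the other layers. Lemma~\ref{l:slow} then moves the parked robots
and the bystanders together.
\end{proof}

\section{Constructing Fluid Plans}\label{s:fluid}
In this section $H$ is $c$-admissible, and we establish the following.

\begin{proposition}[Short fluid plans]\label{p:fluid}
Fix $0<\varepsilon<1$ and an integer $b\ge10/\varepsilon$. There is a constant
$B$ such that, for large $R$, every demand has a fluid plan with at most
$(c+25\varepsilon)R/b$ fast rounds and $O_H(R/\sqrt b)$ slow rounds. The
sequence of round types does not depend on the demand.
\end{proposition}

We speak of the elements of a measure as \emph{particles}. The \emph{leg} from
$z$ to $z'$ corrects coordinates $1,\dots,R$ in this order, along fixed
shortest paths of $H$. A measure on pairs $(z,z')$ is \emph{tame} if it is
bounded by a sum of $O(1)$ tensor products of doubly substochastic matrices,
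where each matrix acts on $O(1)$ consecutive coordinates.

\emph{The legs of a tame measure that visit a given cell have total mass
$O(R)$.} Indeed, consider one tensor product and the legs that visit the cell
while correcting the coordinates of one factor. The cell determines their
endpoint in the earlier factors and their starting point in the later ones. The
other factors thus contribute at most $1$ each, and the current factor
contributes $O(1)$.

\subsection{Visiting Any Cell at Any Time}
The first lemma is the counterpart of Proposition~\ref{p:lb}. It finds robots
that can visit a prescribed cell at a prescribed time, for all cells at once
and without congestion.

\begin{lemma}[Covering routes]\label{l:cover}
For every demand $\pi$ and every $t\in[0,cR]$, there is a measure on quadruples
of cells $(x,z,z',y)$ with the following properties.
\begin{enumerate}
\item Every cell has mass at least $1/2$ in the $z$-marginal, and the
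$(x,y)$-marginal is at most $O(1)\pi$.
\item The marginals of $(x,z)$, $(z,z')$ and $(z',y)$ are tame.
\item On its support, $d(x,z)\le t+\varepsilon R$ and
$d(z,z')+d(z',y)\le cR-t+\varepsilon R$.
\end{enumerate}
\end{lemma}
\begin{proof}
By reversing time we may assume $t\le cR/2$. Give $(x,y)$ mass $\pi(x,y)$, and
run the process of (A3) independently in each coordinate, starting from $x$.
Let $\mathbf X_\lambda$ be the resulting cell and $L_\lambda$ the sum of the
coordinate lengths $\ell_\lambda$. Each value of $\mathbf X_\lambda$ has mass
$1$. Given that value, the coordinate processes are independent. Put
\[
\Phi_\lambda=L_\lambda+d(\mathbf X_\lambda,y),\qquad
Q_\lambda(z,y)=\lambda^{-d(z,y)}/S(\lambda)^R .
\]
The matrix $Q_\lambda$ is a tensor power of a doubly substochastic matrix.
Markov's inequality, \eqref{e:gibbs} and $\sum_x\pi(x,y)=1$ give, for $s\ge0$,
\begin{equation}\label{e:key}
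\operatorname{mass}\{\mathbf X_\lambda=z,\ \text{goal }y,\ \Phi_\lambda\ge cR+s\}
\le\lambda^{cR+s-d(z,y)}\Big(\frac{\lambda^{-c}}{S(\lambda)}\Big)^{R}
=\lambda^sQ_\lambda(z,y).
\end{equation}
At $\lambda=1$, inequality \eqref{e:gibbs} forces $X_1$ to be independent of
$X_0$. So $(\mathbf X_1,y)$ has marginal exactly $Q_1$.

Let $\eta=\varepsilon/5$. The function $\E[\ell_\lambda\mid X_\lambda=v]$ is
continuous in $\lambda$, because
$\Pr(X_\lambda\ne X_{\lambda'})\le\E|\ell_{\lambda'}-\ell_\lambda|$. Choose a
finite set $\Lambda\subset(0,1]$ containing $1$ as follows. Between consecutive
members of $\Lambda\cup\{0\}$, each of these functions changes by at most
$\eta$, and $\E\ell_\lambda$ changes by at most $\eta/h$.

For a cell $z$, let $\lambda(z)$ be the largest $\lambda\in\Lambda$ with
$\E[L_\lambda\mid\mathbf X_\lambda=z]\le t+\eta R$. It exists, and if
$\lambda(z)<1$ then this mean is at least $t$. Restrict the measure to the
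event $\mathbf X_{\lambda}=z$, where $\lambda=\lambda(z)$. The restriction has
mass $1$. Outside a mass $o(1)$, uniformly in $z$, the following hold.
\begin{itemize}
\item $L_\lambda$ is within $\eta R$ of its conditional mean, and each later
increment of $L$ along $\Lambda$ is at most $2\eta R$. This is Hoeffding's
inequality.
\item If $\lambda<1$, then $\Phi_\lambda\le cR+\eta R$. This follows by summing
\eqref{e:key} over $y$.
\item If $\lambda=1$, then $d(z,y)\le cR/2+\eta R$. This follows from (A1), as
$y$ is uniform.
\end{itemize}
Discard the exceptional mass. Let $\lambda'$ be the first member of $\Lambda$,
starting from $\lambda$, for which $\Phi_{\lambda'}\ge cR$ or $\lambda'=1$. Put
$z'=\mathbf X_{\lambda'}$, and sum the resulting measures over $z$.

The cells with a given value of $\lambda(z)$ contribute disjoint restrictions
of the original measure. This proves property 1. It also bounds the marginals
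of $(x,z)$ and $(z,z')$ by $O(1)$ marginals of pairs
$(\mathbf X_\alpha,\mathbf X_{\alpha'})$, which are tensor powers of doubly
stochastic matrices. By the stopping rule and \eqref{e:key} with $s=0$, the
marginal of $(z',y)$ is at most $|\Lambda|\sum_{\alpha\in\Lambda}Q_{\alpha}$.
This proves property 2.

Finally, $d(x,z)\le L_\lambda\le t+2\eta R$. If $\lambda=1$, then $z'=z$ and
property 3 follows from $t\le cR/2$. Otherwise
$\Phi_{\lambda'}\le cR+4\eta R$, since $\Phi$ increases by at most twice the
increase of $L$. Hence
\[
d(z,z')+d(z',y)\le\Phi_{\lambda'}-L_\lambda\le cR-t+5\eta R. \qedhere
\]
\end{proof}

\subsection{Diluting a Small Set}
Put $\theta=R^{-12}$. Covering routes scaled by $O(\theta)$ fit within the
tolerance of a fluid plan, but the gaps to be filled may have density $1$. The
next lemma connects the two scales.

\begin{lemma}[Dilution]\label{l:dilute}
Fix a finite set $\Omega$ and $\gamma>0$. Join two points of $\Omega^R$ if they
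differ in one coordinate. Let $u:\Omega^R\to[0,1]$ have mean at most
$e^{-\gamma R}$. Then the mass $u$ can be moved along paths of length
$O(\log R)$ so that at most $\theta$ ends at each point and $O(1/R)$ crosses
each edge in total.
\end{lemma}
\begin{proof}
We recall that a set $U$ has at least $|U|\ln(|\Omega|^R/|U|)$ boundary edges.
To see this, take a uniform point of $U$, and let $s_i$ count the points of $U$
on its line in direction $i$. The entropy chain rule gives
$\sum_i\E\ln s_i\le\ln|U|$, and $|\Omega|-s_i\ge\ln|\Omega|-\ln s_i$.

Suppose the current mass is at most $a$ at every point, where
$\theta\le a\le1$. Let $U$ be the set where it exceeds $a/2$. The density of
$U$ is at most $2e^{-\gamma R}/\theta\le e^{-\gamma R/2}$. So every
$U'\subseteq U$ has at least $|U'|\gamma R/2$ boundary edges.

Give capacity $a/(4|\Omega|R)$ to each directed edge starting in $U$, and put
$\alpha=\min\{1/4,\gamma/(8|\Omega|)\}$. By the max-flow min-cut theorem, there
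is a flow with net outflow $\alpha a$ at each point of $U$ and sinks outside
$U$. No point sends or receives more than $a/4$. Each point of $U$ can thus
send its outflow from its own mass, and no particle moves more than one edge.
Afterwards the mass is at most $(1-\alpha)a$ everywhere.

Start with $a=1$ and repeat $O(\log R)$ times. The capacities used on an edge
form a geometric series with sum $O(1/R)$.
\end{proof}

\subsection{The Main Flow}
Replace each step of the walk in (A2) by one substep for each edge of $H$. The
walk moves in that substep if the original step crosses that edge. Equal masses
cross the edge in both directions, so the position stays uniform. Delete the
substeps in which nothing moves, and renumber. Step $s$ now uses a single edge
$e_s$ and makes a move with probability $a_s>0$, where $\sum_sa_s\le c/2$.

Write the walk as a function of a uniform element of a finite set $\Omega$. An
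\emph{itinerary} $\omega\in\Omega^R$ specifies a walk in each coordinate. Give
each itinerary mass $N/|\Omega|^R$.

For step $s$, cut the coordinates into intervals of length
$\lceil b/a_s\rceil$, the last possibly shorter. Choose $B$ at least $b^2$ and
at least all these lengths. Group the intervals into
$\lceil1/\varepsilon\rceil$ runs of nearly equal size. A step together with a
run is a \emph{window}. We order the windows by step, and then by run. There
are $O(1)$ windows, each with $\Theta(R)$ intervals and at most
$2\varepsilon R$ coordinates.

Fix a window with $k$ intervals. Let $P^-(\omega)$ and $P^+(\omega)$ be the
cells prescribed by $\omega$ before and after its moves in this window. The
\emph{ride} of $\omega$ starts at $P^-(\omega)$ and has two parts.
\begin{enumerate}
\item There are $k+1$ fast rounds. The particle rests in one of them, chosen
uniformly. In the others it treats the intervals in order, making the first $b$
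of its moves in each, or all if there are fewer. Call the cell reached
$P^\circ(\omega)$.
\item There are $4m$ slow rounds, where $m=\lceil4k\sqrt b\rceil$. If more than
$m$ moves remain, we say that $\omega$ \emph{overflows}, and the particle stays
at $P^\circ(\omega)$. Otherwise it makes the remaining moves in order, one in
every fourth round with a uniform offset, and reaches $P^+(\omega)$.
\end{enumerate}

\begin{lemma}[Rides]\label{l:ride}
In each window, the rides of all itineraries put mass exactly $1$ in every cell
at all times. Their fast rounds are exact mixtures of sweeps, with weight at
least $1/R$ on the identity. Their slow rounds are symmetric, use only edges of
$G$, and move at most $1/4$ out of each cell. The fraction of itineraries that
overflow is exponentially small in $R$.
\end{lemma}
\begin{proof}
The starting cell $z$ is uniform. Jointly with $z$, the set of coordinates due
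to move has the law of $\{i\in I:z_i\in e_s\}$. Here $I$ is independent of $z$
and contains each coordinate of the window independently with probability
$ha_s/2$.

Condition on $I$, the resting round and the offset. Flips along $e_s$ preserve
the set $\{i\in I:z_i\in e_s\}$, and this set determines the schedule of moves,
including whether there is an overflow. So each fast round applies one sweep,
and each slow round applies one matching of $G$. These are involutions, and the
position remains uniform. Averaging over the conditioning proves the claims
about rounds.

The number of moves due in an interval is binomial with mean at most $b+1$. Its
expected excess over $b$ is at most $1+\sqrt{b+1}\le3\sqrt b$. The $k=\Theta(R)$
excesses are independent and bounded, so Hoeffding's inequality proves the last
claim.
\end{proof}

\subsection{Filling the Gaps}
\begin{proof}[Proof of Proposition~\ref{p:fluid}]
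\emph{The timetable.} We use a clock that advances by $b$ in a fast round and
stands still in a slow round. Run all windows in order, then some idle windows,
and then all windows backwards in time. An idle window consists of fast rounds
in which every ride rests at the endpoint of its itinerary. We count the idle
windows as part of the first half.

The other windows take clock time at most $cR+O(1)$. Choose $O(1)$ idle windows
so that the total lies between $(c+3\varepsilon)R$ and $(c+4\varepsilon)R$, and
every window takes at most $2\varepsilon R$. Add a margin of fast rounds, of
clock time $10\varepsilon R+O(1)$, at each end. The boundaries of the windows
are \emph{checkpoints}, and the first has clock time $0$. We will insert slow
rounds at each checkpoint.

A leg of length $L$ can be cut into at most $L/b+\lceil R/B\rceil$ short moves.
A particle that makes these moves in fast rounds, and waits in slow rounds,
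needs clock time at most $L+\varepsilon R/5$.

\emph{Good and bad particles.} A particle of the demand, going from $x$ to $y$,
draws a uniform midpoint. It then draws a uniform itinerary $\omega$ from $x$
to the midpoint, and a uniform itinerary $\omega'$ from $y$ to the midpoint. By
(A2), both itineraries have uniform marginals. The particle is \emph{good} if
neither overflows in any window, and \emph{bad} otherwise.

Good particles follow the rides of $\omega$ in the first half, and the reversed
rides of $\omega'$ in the second. All original particles rest during the
margins.

Let $u(\omega)$ be the fraction of the mass of $\omega$ carried by bad
particles. Its mean is exponentially small, uniformly in $\pi$.
Lemma~\ref{l:dilute} assigns to each bad particle a random path from $\omega$
to an itinerary $\omega^*$. We do the same for $\omega'$.

Let $P$ be one of the maps $P^-,P^\circ,P^+$ of a window. The image of a
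uniform itinerary under $P$ is uniform. So the cells $P(\omega^*)$ carry mass
at most $\theta$ each. Changing coordinate $i$ of $\omega$ changes $P(\omega)$
only in the interval containing $i$. The dilution path therefore projects to a
sequence of $O(\log R)$ aligned moves from $P(\omega)$ to $P(\omega^*)$, which
we call a \emph{ramp}.

The ramps put mass $O(1/R)$ on each aligned pair. Indeed, a given aligned move
arises from only $O(1)$ directions in $\Omega^R$ and from itineraries over
$O(1)$ cells, and those itineraries have total mass $O(1)$.

\emph{Routing the bad particles.} At the first checkpoint, a bad particle
follows its ramp from $x$ to a cell $x^*$. At the last checkpoint, it follows
the reversed ramp of $\omega'$ from a cell $y^*$ to $y$. In between, it takes
two legs through a new midpoint. This midpoint is uniform among the cells
within distance $(c/2+\varepsilon)R$ of both $x^*$ and $y^*$. By (A1) and
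Hoeffding's inequality, at least half of all cells qualify. The two legs fit in
clock time $(c+3\varepsilon)R$, and each is distributed as $O(\theta)$ times a
tame measure.

\emph{Substitutes.} In every window, each ride abandoned by a bad particle is
taken by an additional particle, its \emph{substitute}. We describe the first
half. The second is its time reversal.

Let the window begin at clock time $t'$, and apply Lemma~\ref{l:cover} with
$t=\min\{t',cR\}$. The substitute for a bad particle is needed at
$z=P^-(\omega^*)$, and the mass needed at each $z$ is at most $\theta$. Scale
the covering routes through $z$ by a factor of at most $2\theta$ to supply
exactly this mass. A substitute with route $(x,z,z',y)$ does the following.
\begin{enumerate}
\item It takes the leg from $x$ to $z$, and waits.
\item At the opening checkpoint, it follows the reversed ramp to $P^-(\omega)$.
\item It takes the ride of $\omega$, ending at $P(\omega)$ for $P=P^+$ or
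$P=P^\circ$.
\item At the closing checkpoint, it follows the ramp to $P(\omega^*)$.
\item It takes the leg back to $z$, and then the legs to $z'$ and to $y$.
\end{enumerate}
The initial margin gives enough time for the first leg. The leg back to $z$ has
length at most $2\varepsilon R$. So the substitute finishes by clock time
\[
t'+2\varepsilon R+2\varepsilon R+(cR-t+\varepsilon R)+3\varepsilon R/5
\le(c+10\varepsilon)R,
\]
which is before the timetable ends.

For a uniform itinerary, the pair $(P(\omega),P^-(\omega))$ has uniform
marginals and is independent across intervals. Its measure is therefore tame.
Hence the legs back to $z$, like all other legs, are distributed as $O(\theta)$
times a tame measure. In total, the particles traveling or waiting on legs put
mass $O(\theta R)$ in any cell. During a window, the remaining particles
reproduce the rides of Lemma~\ref{l:ride} exactly.

\emph{Checkpoints.} At a checkpoint, one set of particles leaves the gaps along
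ramps and another enters them. In every cell, both the mass leaving the gaps
and the mass entering them equal $1$ minus the good mass there. The total mass
of each cell is $1+O(\theta R)$ before and after this exchange.

Divide the measure of ramp users into $\lceil R^{0.7}\rceil$ equal scaled
copies, and process these batches in turn. The particles of a batch advance one
aligned move per slow round. Whenever some of them move from $z$ to $z'$, an
equal mass of bystanders moves from $z'$ to $z$. Bystanders are taken from
outside the batch, and each is used at most once per batch. This is possible
because only $O(R^{-0.7})$ mass per cell is involved. In one further slow
round, all bystanders return.

Each of these rounds moves $O(R^{-1.7})$ across any aligned pair. Cell masses
change only in the last round of a batch. They are always convex combinations
of their values before and after the checkpoint. A checkpoint takes
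$O(R^{0.7}\log R)$ rounds, which we pad to a number independent of $\pi$.

\emph{Normalization.} By Lemma~\ref{l:cover}, the substitutes add a demand
$\pi'\le O(\theta)\pi$. Multiply the mass of every trajectory from $x$ to $y$
by $\pi(x,y)/(\pi(x,y)+\pi'(x,y))$. The demand becomes exactly $\pi$, and each
cell mass and each entry of each $A_t$ changes by $O(\theta)$. Since
$\theta R=o(\delta)$, all conditions of Definition~\ref{d:fluid} hold.

The total clock time is at most $(c+25\varepsilon)R$. The rides use
$O_H(\sqrt b\cdot R/b)$ slow rounds, and the checkpoints use $o(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Divide $H^{R'}$ into fat tables as in Sec.~\ref{s:table}. Apply
Propositions~\ref{p:fluid} and~\ref{p:round} to every table, padding the stages
so that all tables run in step. The makespan is at most
\[
\big(b+O_H(1)\big)\frac{(c+25\varepsilon)R}{b}
+O_H\Big(\frac R{\sqrt b}\Big)+O_H(\sqrt{R'}).
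\]
Divide by $R'$. Let $R'\to\infty$, then $b\to\infty$, and then
$\varepsilon\to0$.
\end{proof}

\section{Application to Grids and Other Cartesian Powers}\label{s:app}
Paths and distance-regular graphs share one construction. Take a random walk
$W_0,\dots,W_m$, possibly with pauses, with a uniform start and exchangeable
consecutive pairs. Take positive integer weights $k_0,\dots,k_m$. Let
$J_\lambda$ be independent of the walk, with $\Pr(J_\lambda=j)$ proportional to
$k_j\lambda^j$. These laws increase stochastically with $\lambda$, so we may
couple the $J_\lambda$ to be nondecreasing.

Put $X_\lambda=W_{J_\lambda}$ and $Y_s=W_{\min\{s,J_1\}}$, and let
$\ell_\lambda$ count the moves among the first $J_\lambda$ steps. Our walks
will have rational probabilities. Admissibility then reduces to (A1),
inequality \eqref{e:gibbs} and $\E\ell_1\le c/2$. The independence required in
(A2) follows from \eqref{e:gibbs} at $\lambda=1$.

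\subsection{Grids}
\begin{theorem}[Asymptotically optimal makespan on grids]\label{t:grid}
For every fixed $n\ge2$, we have $M(P_n^R)=(n-1+o(1))R$ as $R\to\infty$.
\end{theorem}
\begin{proof}
The lower bound is the diameter. We show that $P_n$ is $(n-1)$-admissible. The
sorted distances from any vertex are at most $0,1,\dots,n-1$, with equality at
an end. This gives (A1). It also gives
$S(\lambda)=\lambda^{-(n-1)}Z(\lambda)$, where
$Z(\lambda)=1+\lambda+\dots+\lambda^{n-1}$.

Fold the cycle $\mathbb Z_{2n}$ onto $P_n$ by identifying $a$ with $2n-1-a$.
Two opposite edges of the cycle collapse. Let $W_j$ be the image of $U+j\xi$
for $0\le j\le n$, where $U\in\mathbb Z_{2n}$ and $\xi\in\{\pm1\}$ are uniform
and independent. Each step is the image of a uniform directed edge of the
cycle. It is therefore exchangeable, and it is a pause with probability $1/n$.
Use the weights $1,2,\dots,2,1$. Then $\E J_1=n/2$, so $\E\ell_1=(n-1)/2$.

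Given $U$, the point $U+J_\lambda\xi$ equals each point at cycle distance $j$
with probability $\lambda^j/((1+\lambda)Z(\lambda))$. A vertex $z$ has two
preimages. One is reached without crossing a collapsed edge, so that
$\ell_\lambda=j$. The other is reached across exactly one, so that
$\ell_\lambda=j-1$. The left side of \eqref{e:gibbs} is thus
\[
\frac{1+\lambda}{(1+\lambda)Z(\lambda)}=\frac{\lambda^{-(n-1)}}{S(\lambda)} .
\]
Theorem~\ref{t:main} applies.
\end{proof}

\subsection{Distance-Regular Graphs}
A connected graph is \emph{distance-regular} if the number of vertices at
distance $i$ from $u$ and distance $j$ from $v$ depends only on $i$, $j$ and
$d(u,v)$ \cite{BCN}. Cycles and complete graphs are examples. The sphere sizes
$k_j$ do not depend on the center, so
$Z_v(\lambda)=Z(\lambda)=\sum_jk_j\lambda^j$.

\begin{theorem}[Makespan on powers of distance-regular graphs]\label{t:drg}
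For every fixed distance-regular graph $H$, we have $M(H^R)=(c(H)+o(1))R$ as
$R\to\infty$.
\end{theorem}
\begin{proof}
By Proposition~\ref{p:lb} and Theorem~\ref{t:main}, it suffices to show that
$H$ is $c(H)$-admissible. Let $W_0$ be uniform. For $1\le j\le D$, let $W_j$ be
a uniform neighbor of $W_{j-1}$ at distance $j$ from $W_0$. By
distance-regularity, $W_j$ is uniform on its sphere about $W_0$, and
$(W_{j-1},W_j)$ is a uniform directed edge.

Use the sphere sizes as weights. Then $\ell_\lambda=d(X_0,X_\lambda)$, and the
left side of \eqref{e:gibbs} equals $1/Z(\lambda)$. By \eqref{e:c}, this is at
most $\lambda^{-c(H)}/Z(1/\lambda)$. Finally, $\E\ell_1$ is the mean distance
from any vertex, which is at most $c(H)/2$.
\end{proof}

\begin{corollary}[Tori and Hamming graphs]\label{c:ex}
Fix $n\ge3$ and let $R\to\infty$. Then $M(K_n^R)=(2-2/n+o(1))R$. For even $n$,
the torus satisfies $M(C_n^R)=(n/2+o(1))R$. For odd $n$, the ratio $M(C_n^R)/R$
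converges to a limit of at least $(n^2-1)/(2n)$, which exceeds the diameter of
$C_n$.
\end{corollary}
\begin{proof}
For $K_n$, put $k=n-1$ and $F(\beta)=\ln(1+ke^\beta)-\ln(1+ke^{-\beta})$. The
derivative
\[
F'(\beta)=\frac{2k^2+2k\cosh\beta}{1+k^2+2k\cosh\beta}
\]
is nonincreasing for $\beta\ge0$. So
$c(K_n)=\sup_{\beta>0}F(\beta)/\beta=F'(0)=2-2/n$. For an even cycle,
$Z(1/\lambda)=\lambda^{-n/2}Z(\lambda)$. For an odd cycle, the mean distance is
$(n^2-1)/(4n)$.
\end{proof}

\subsection{Arbitrary Connected Graphs}
\begin{theorem}[Twice the diameter suffices]\label{t:any}
For every fixed connected graph $H$ of diameter $D$, we have
$M(H^R)\le(2D+o(1))R$ as $R\to\infty$. No constant smaller than $2$ works for
all $H$.
\end{theorem}
\begin{proof}
The last claim follows from Corollary~\ref{c:ex}. We show that $H$ is
$2D$-admissible. Condition (A1) is clear.

For (A3), take independent uniform vertices $X_0$ and $X_1$. Let $X_\lambda$
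switch from the first to the second at an independent random parameter with
distribution function $p(\lambda)=\lambda^{1/h}$. Put
$\ell_\lambda=d(X_0,X_\lambda)$. As $S(\lambda)\le h\lambda^{-D}$, it suffices
to bound the left side of \eqref{e:gibbs} by $\lambda^{-D}/h$. This is
immediate for $z\ne x$. For $z=x$ it follows from
\[
h(1-p)+p\le1+\ln(1/\lambda)\le\lambda^{-D}.
\]

For (A2), put $hk$ tokens on every vertex, $k$ for each destination. Treat the
pairs $\{u,v\}$ one at a time. Form a row consisting of the $k$ tokens going
from $u$ to $v$, one borrowed token at each interior vertex of a shortest
$u$--$v$ path, and the $k$ tokens going from $v$ to $u$. Using adjacent
transpositions in this row, move the borrowed tokens to the left end, pass the
two blocks through each other, and return the borrowed tokens to their places.
The tokens of the two blocks move monotonically along the path. Each borrowed
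token crosses at most $2D$ edges.

Let $Y$ follow a uniform token through all these transpositions. Each step is
exchangeable, and the endpoints are independent and uniform. The expected
number of moves exceeds the mean distance between two independent uniform
vertices by $O(1/k)$. That mean is less than $D$, so a large $k$ gives (A2).
\end{proof}

\section{Conclusion and Discussion}\label{s:conc}
On high powers of a fixed path or distance-regular graph, the worst-case
makespan is asymptotically determined by the need to keep a single vertex
occupied. On grids this costs nothing beyond the diameter, to leading order. On
powers of large cliques it costs nearly a factor of two. Several questions
remain.

\textbf{Fixed dimension.} Our results fix the side length and let the dimension
grow. They give no new bound for large two- or three-dimensional grids. Is
$M(P_n^2)=(2+o(1))n$? The concentration estimates used here are not available
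in that regime.

\textbf{General factors.} For an arbitrary connected $H$, we have not shown
that $M(H^R)/R$ converges. The proof of Theorem~\ref{t:drg} moves between the
distributions proportional to $\lambda^{d(x,\cdot)}$ along shortest paths from
$x$. This is impossible in some graphs, and the answer there may exceed $c(H)$.

\textbf{Error terms and individual instances.} We have not estimated the $o(1)$
terms or the running time, and the construction needs very large $R$. It would
be useful to find simpler plans with the same leading term, and plans whose
makespan is close to the optimum of each given instance.

\end{document}
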